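# Exact Limits of Uniform Regularization on Bounded Convex Subsets of Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

We determine when all functions of a Hölder or Denjoy–Carleman class, on a bounded open convex subset of an infinite dimensional Hilbert space, are uniform limits of functions of another such class. Apart from inclusion there are exactly two cases: the second class contains $C^{1,1}$, so that regularization by infimal convolution applies, or the first class is quasianalytic. In particular, for each $k\geq2$ some function with $k$ bounded derivatives is not a uniform limit of functions with $k+1$ bounded derivatives. The obstruction also occurs for convex functions on Hilbert spaces, and for general functions on every infinite dimensional superreflexive space.

---

Bougeard, Penot and Pommellet [1] weigh two regularization processes against each other. Convolution with a mollifier produces derivatives of all orders, but it needs a finite dimensional space. The infimal convolution

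$$f_\varepsilon(x)=\inf_{w\in X}\,[f(w)+\varepsilon^{-1}K(w,x)]$$

makes sense on a subset $X$ of any Hilbert space. With the quadratic kernel, and applied twice in the manner of Lasry and Lions [9], it yields functions with a lipschitzian derivative (see [1, Theorem 2.6]). One may hope to obtain more from a better kernel, or from a function which is already fairly smooth. We settle this question for all processes at once, when the convergence and the bounds on the derivatives of each approximant are required to be uniform on $X$. The answer is that the passage to $C^{1,1}$ is the only gain which can be guaranteed for a class which is not quasianalytic.

The closest earlier work is that of Nemirovskii and Semenov [11]. They found a lipschitzian function on the Hilbert ball which cannot be approximated by functions with a uniformly continuous second derivative. They also found a function with bounded derivatives of all orders which cannot be approximated by polynomials. Further obstructions at order two are due to Wells [19] and, for norms, to Vanderwerff [17]. Tsar'kov [15] treats mappings into a Hilbert space, for which the obstruction appears at order one. To our knowledge the range between order two and the polynomials had not been decided on bounded sets. Without uniform bounds on the higher derivatives the situation is quite different, since analytic approximation is then possible in a separable Hilbert space (see [6, 8] and, for control of the first derivative, [18]).

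There is a reason why the familiar examples stop at order two. Suppose one adds $N$ oscillations of wavelength $\delta$, one in each of $N$ orthogonal directions. If $k$ derivatives are to stay bounded, each oscillation has amplitude at most about $\delta^k$, so that one needs $N\approx\delta^{-k}$ of them. Their joint effect is visible only on a set of diameter about $\delta\sqrt N\approx\delta^{1-k/2}$, and this is unbounded for $k>2$. We remove the difficulty by rolling the whole Hilbert space up inside a sphere. The embedding we use is classical [14]. What matters is that its image has a tubular neighborhood of fixed width, with a retraction whose derivatives are all bounded.

Section 1 contains the main statements and the proof of their positive part. The embedding is studied in Section 2, and the obstruction is constructed in Section 3. The last section deals with convexity, vector values and superreflexive spaces.

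All spaces are real and all derivatives are Fréchet derivatives, with the norms of multilinear mappings. We write $B(x,r)$ for an open ball and $(\cdot\mid\cdot)$ for a scalar product.

## 1. Regularization via Infimal Convolution and via Taylor Series

Let $X$ be a nonempty open convex subset of a Banach space and let $Y$ be a Banach space. We omit $Y$ from the notation when $Y=\mathbb R$.

A *modulus* is a continuous concave nondecreasing function $\omega:\mathbb R_+\to\mathbb R_+$ with $\omega(0)=0$ and $\omega(1)=1$. It satisfies

$$\omega(t)\geq\omega(\delta)\min(1,t/\delta)\qquad\text{for }t,\delta>0.\tag{1}$$

For an integer $k\geq0$, the *Hölder class* $C^{k,\omega}(X,Y)$ consists of the $C^k$ mappings such that, for some constant $c$ and all $x,x'\in X$,

$$\|D^jf(x)\|\leq c\quad(0\leq j\leq k),\qquad\|D^kf(x)-D^kf(x')\|\leq c\,\omega(|x-x'|).$$

We write $C^{k,1}$ when $\omega(t)=t$.

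Let $M=(M_j)$ be a nondecreasing logarithmically convex sequence with $M_0=1$. The *Carleman class* $C^M(X,Y)$ consists of the $C^\infty$ mappings such that, for some constants $c$ and $A$,

$$\|D^jf(x)\|\leq cA^j\,j!\,M_j\qquad\text{for }j\geq0,\ x\in X.$$

It is *quasianalytic* if $\sum_jM_j/((j+1)M_{j+1})=\infty$. Hölder classes are counted as nonquasianalytic. From now on a *class* is a Hölder class or a Carleman class.

We use the Denjoy–Carleman theorem [13, Chapter 19]. In a quasianalytic class, a function of one variable which vanishes at a point with all its derivatives is zero. Any other class contains a nonzero $C^\infty$ function on $\mathbb R$ with compact support. Squaring, integrating and making affine changes, we find in each nonquasianalytic class a $C^\infty$ function $\sigma$ on $\mathbb R$ with

$$0\leq\sigma\leq1,\qquad\sigma(t)=1\ \text{ for }t\leq0,\qquad\sigma(t)=0\ \text{ for }t\geq1.\tag{2}$$

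Let us write $\mathscr A\preceq\mathscr B$ in the following three cases, and in no other:

- $C^{k,\omega}\preceq C^{l,\eta}$ when $t^k\omega(t)/(t^l\eta(t))$ is bounded on $]0,1]$;
- $C^M\preceq C^L$ when the sequence $((M_j/L_j)^{1/j})_{j\geq1}$ is bounded;
- $C^M\preceq C^{l,\eta}$ without any condition.

**1.1. Lemma.** *If $\mathscr A\preceq\mathscr B$ then $\mathscr A(X,Y)\subset\mathscr B(X,Y)$.*

*Proof.* By (1), a bounded lipschitzian mapping admits a multiple of any $\eta$ as a modulus of continuity. Since $X$ is convex, this settles the third case, and the first one when $l<k$. The second case is immediate, and so is the first one when $l=k$. Finally $l>k$ cannot occur, as $t^k\omega(t)\geq t^{k+1}$ on $]0,1]$ and $\eta(t)\to0$ when $t\to0$. ∎

Our main result is the following.

**1.2. Theorem.** *Let $X$ be a nonempty bounded open convex subset of an infinite dimensional Hilbert space $E$ and let $\mathscr A$, $\mathscr B$ be classes. Every function in $\mathscr A(X)$ is a uniform limit on $X$ of functions in $\mathscr B(X)$ if and only if one of the following conditions holds:*

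(a) $\mathscr A(X)\subset\mathscr B(X)$;

(b) $C^{1,1}(X)\subset\mathscr B(X)$;

(c) *$\mathscr A$ is quasianalytic.*

The negative part holds in a stronger form. For $\tau\in\{1,2\}$ we call a class *$\tau$-intermediate* if it is $C^{\tau-1,1}$, or $C^{k,\omega}$ with $k\geq\tau$, or a nonquasianalytic Carleman class. For $\tau=2$ we simply say *intermediate*.

**1.3. Theorem.** *Let $X$ be a nonempty open convex subset of an infinite dimensional Hilbert space $E$ and let $\mathscr A$ be an intermediate class. There exists a $C^\infty$ function $f\in\mathscr A(E)$ with $|f|\leq1$ such that the sets $S^\pm=\{x\in X:f(x)=\pm1\}$ are nonempty and*

$$\inf_{S^+}g\leq\sup_{S^-}g$$

*for every class $\mathscr B$ with $\mathscr A\not\preceq\mathscr B$ and every $g\in\mathscr B(X)$. In particular $\sup_X|f-g|\geq1$.*

Thus a single function serves for all these classes $\mathscr B$, and none of their members approximates it better than the constant $0$. Theorem 1.3 is proved in Section 3.

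Case (c) rests on a summation of the Taylor series. For one variable the idea is Carleman's [2].

**1.4. Proposition.** *Let $X$ be a nonempty bounded open convex subset of a Banach space and let $C^M$ be quasianalytic. Every $f\in C^M(X,Y)$ is a uniform limit of continuous polynomials.*

*Proof.* We may suppose $0\in X\subset B(0,1)$ and $\|D^jf\|\leq A^jj!M_j$. Let $V$ be the space of functions $v\in C^\infty([0,1])$ for which the norm

$$\|v\|_V=\sup_{j,t}\frac{|v^{(j)}(t)|}{A^jj!M_j}$$

is finite. By Ascoli's theorem its closed unit ball is compact in $C^\infty([0,1])$. Let $V_n$ be the subspace defined by $v(0)=\dots=v^{(n)}(0)=0$, and let $\varepsilon>0$.

The compact sets $\{v\in V_n:\|v\|_V\leq1,\ |v(1)|\geq\varepsilon\}$ decrease, and by quasianalyticity their intersection is empty. Hence, for some $n$, the functional $v\mapsto v(1)$ has norm at most $\varepsilon$ on $V_n$. Extend it from $V_n$ to a functional $\lambda$ on $V$ with the same bound. As $v\mapsto v(1)-\lambda(v)$ vanishes on $V_n$, there are numbers $c_0,\dots,c_n$ with

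$$\Big|v(1)-\sum_{j=0}^nc_jv^{(j)}(0)\Big|\leq\varepsilon\|v\|_V\qquad\text{for }v\in V.$$

Apply this to $v(t)=\langle y^*,f(tx)\rangle$, where $x\in X$ and $y^*$ is in the unit ball of $Y^*$. We obtain $|f(x)-\sum_{j\leq n}c_jD^jf(0)(x,\dots,x)|\leq\varepsilon$. ∎

*Proof of Theorem 1.2, granting Theorem 1.3.* Condition (a) is clearly sufficient. So is (c), since on a bounded set the continuous polynomials belong to every class.

Suppose (b) holds. Each $f\in\mathscr A(X)$ is bounded and uniformly continuous. It is therefore the uniform limit on $X$ of the functions $x\mapsto\inf_{w\in X}(f(w)+n|w-x|)$, which are lipschitzian on $E$ and may be truncated so as to be bounded. By the theorem of Lasry and Lions [9], a bounded uniformly continuous function on $E$ is a uniform limit of functions with a lipschitzian derivative. The restrictions of these functions lie in $C^{1,1}(X)$.

Now suppose all three conditions fail. By Lemma 1.1 we have $\mathscr A\not\preceq\mathscr B$ and $C^{1,1}\not\preceq\mathscr B$. If $\mathscr A$ is intermediate, we apply Theorem 1.3 to it. Otherwise $\mathscr A=C^{k,\omega}$ with $k\leq1$, so that $C^{1,1}\preceq\mathscr A$, and we apply Theorem 1.3 to $C^{1,1}$. ∎

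Let $C_u^k(X)$ be the space of functions whose derivatives of order at most $k$ are bounded and uniformly continuous, and let $\mathscr U_k$ be its uniform closure.

**1.5. Corollary.** *For $X$ as in Theorem 1.2,*

$$\mathscr U_0=\mathscr U_1\supsetneq\mathscr U_2\supsetneq\mathscr U_3\supsetneq\cdots.$$

*The Gevrey classes, given by $M_j=(j!)^\alpha$ with $\alpha>0$, have pairwise distinct uniform closures on $X$, all strictly larger than the closure of the polynomials.*

*Proof.* Taking concave majorants of moduli of continuity, we see that $C_u^k(X)$ is the union of the classes $C^{k,\eta}(X)$. The equality thus follows from case (b). For $k\geq2$ we have $C^{k-1,1}\not\preceq C^{k,\eta}$ for every $\eta$. Hence the function which Theorem 1.3 associates with $C^{k-1,1}$ lies in $\mathscr U_{k-1}\setminus\mathscr U_k$.

The Gevrey classes with $\alpha>0$ are intermediate, the polynomials belong to the class with $\alpha=0$, and $(j!)^{(\alpha-\alpha')/j}\to\infty$ when $\alpha>\alpha'$. Theorem 1.3 gives the last assertion. ∎

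The equality and the first strict inclusion in the chain go back to [11].

## 2. A Ball Is as Large as the Whole Space

Let us call a $C^\infty$ mapping $h$ on an open subset of a Banach space *uniformly analytic* if, for some constant $b$,

$$\|D^jh(x)\|\leq j!\,b^j\qquad\text{for all }x\text{ and all }j\geq1.$$

The mapping itself need not be bounded; continuous affine mappings are examples. By the Cauchy estimates, an analytic mapping is uniformly analytic on some neighborhood of each point of its domain [6, Chapter 1]. We need the following standard rules.

**2.1. Lemma.** *A composite of uniformly analytic mappings is uniformly analytic. Moreover, let $\mathscr A$ be a class and let $U$, $V$ be open convex subsets of Banach spaces.*

(a) *If $h:U\to V$ is uniformly analytic and $g\in\mathscr A(V,Y)$, then $g\circ h\in\mathscr A(U,Y)$.*

(b) *If $v\in\mathscr A(U)$ and $g\in\mathscr A(U,Y)$, then $vg\in\mathscr A(U,Y)$.*

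(c) *Let $r>0$. If the restrictions of $g:U\to Y$ to the sets $U\cap B(x,r)$, $x\in U$, belong to $\mathscr A$ with the same constants, then $g\in\mathscr A(U,Y)$.*

*In each case the resulting constants depend only on the class and on the constants in the assumptions.*

*Proof.* Let $\mathscr A=C^{k,\omega}$, and call a mapping regular if it is bounded and has a multiple of $\omega$ as a modulus of continuity. Bounded lipschitzian mappings are regular. Regularity is preserved by continuous multilinear operations, and by composition on the right with a lipschitzian mapping. On a convex set the derivatives of order at most $k$ of a member of $\mathscr A$ are regular, while $h$ is lipschitzian and its derivatives of positive order are regular. The chain rule and the product rule now give (a) and (b). In (c), pairs of points at distance at least $r$ are handled by the bound on $D^kg$.

Let $\mathscr A=C^M$. For $j\geq1$, Faà di Bruno's formula gives

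$$\frac{\|D^j(g\circ h)\|}{j!}\leq\sum_{i=1}^j\binom{j-1}{i-1}cA^iM_i\,b^j\leq c\,\big(b(1+A)\big)^jM_j.$$

This proves (a). The estimate uses neither convexity nor a bound on $g$ itself, so with $M_j=1$ it proves the first assertion too. Statement (b) follows from Leibniz's formula and the inequality $M_iM_{j-i}\leq M_j$. Statement (c) is obvious. ∎

From now on $H$ is a Hilbert space with orthonormal basis $(e_i)_{i\geq0}$, and $y_i=(y\mid e_i)$. The next result is the main step.

**2.2. Proposition.** *There exist a separable infinite dimensional Hilbert space $F$ and a uniformly analytic mapping $\Phi:H\to F$ such that*

$$(\Phi(y)\mid\Phi(z))=\exp(-\tfrac12|y-z|^2)\qquad\text{for }y,z\in H,\tag{3}$$

*and such that the following holds. For each nonquasianalytic class $\mathscr A$ and each $u\in\mathscr A(H,Y)$ there exists $\hat u\in\mathscr A(F,Y)$ with*

$$\hat u\circ\Phi=u,\qquad\sup|\hat u|=\sup|u|,$$

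*which vanishes at distance at least $\frac12$ from $\Phi(H)$. If $u$ is $C^\infty$, so is $\hat u$.*

*Proof.* In the Hilbert sum of the Hilbert tensor powers $H^{\otimes j}$, $j\geq0$, set

$$\Phi(y)=\exp(-\tfrac12|y|^2)\sum_{j\geq0}\frac{y^{\otimes j}}{\sqrt{j!}}.$$

The series has infinite radius of convergence, so $\Phi$ is analytic, and (3) is immediate. In particular $|\Phi(y)|=1$. Let $F$ be the closed linear span of $\Phi(H)$. It is separable, and it is infinite dimensional since the unit vectors $\Phi(e_i)$ are at a fixed positive distance from each other.

The right side of (3) is invariant under translations. Hence for each $a\in H$ there is an orthogonal operator $U_a$ of $F$ with

$$U_a\Phi(y)=\Phi(y+a)\qquad\text{for }y\in H.$$

Thus $D^j\Phi(a)=U_aD^j\Phi(0)$, and $\Phi$ is uniformly analytic.

We next construct a left inverse of $\Phi$ on a uniform neighborhood of its image. For $x\in F$ let

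$$\Gamma(x,y)=D\Phi(y)^*x\in H$$

be the gradient of $y\mapsto(x\mid\Phi(y))$. The mapping $\Gamma$ is analytic and satisfies

$$\Gamma(U_ax,y+a)=\Gamma(x,y),\qquad\Gamma(\Phi(0),y)=-\exp(-\tfrac12|y|^2)\,y.\tag{4}$$

At $(\Phi(0),0)$ it vanishes and its derivative in $y$ is $-I$. The analytic implicit function theorem [4, Section 15] provides $\rho,r>0$ and an analytic mapping $p_0$ on $B(\Phi(0),r)$ such that $p_0(x)$ is the only zero of $\Gamma(x,\cdot)$ in $B(0,3\rho)$. In particular $p_0(\Phi(0))=0$.

We decrease $r$ so that $r<\frac12$, $p_0$ is uniformly analytic with values in $B(0,\rho)$, and

$$|\Phi(a)-\Phi(a')|<2r\quad\Longrightarrow\quad|a-a'|<\rho.\tag{5}$$

The last requirement can be met because $|\Phi(a)-\Phi(a')|^2=2-2\exp(-\frac12|a-a'|^2)$.

For $x\in B(\Phi(a),r)$ put $p_a(x)=a+p_0(U_{-a}x)$. This point lies in $B(a,\rho)$, and by (4) it is the only zero of $\Gamma(x,\cdot)$ in $B(a,3\rho)$. If $x$ also belongs to $B(\Phi(a'),r)$, then (5) gives $p_{a'}(x)\in B(a,2\rho)$, whence $p_{a'}(x)=p_a(x)$. The mappings $p_a$ therefore define a single mapping $p$ on

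$$T=\{x\in F:\operatorname{dist}(x,\Phi(H))<r\}.$$

It satisfies $p(\Phi(y))=y$, and it is uniformly analytic because the $U_a$ are isometries.

The function $q(x)=|x-\Phi(p(x))|^2$ is uniformly analytic on $T$, since $x-\Phi(p(x))$ is bounded there and the square of the norm is uniformly analytic on bounded open sets. Moreover $q$ vanishes on $\Phi(H)$ and $q(x)\geq\operatorname{dist}(x,\Phi(H))^2$. With $\sigma\in\mathscr A(\mathbb R)$ as in (2), set

$$\hat u(x)=\sigma\big(4r^{-2}q(x)\big)\,u(p(x))\quad\text{for }x\in T,\qquad\hat u(x)=0\quad\text{for }x\notin T.$$

Then $\hat u$ vanishes at distance at least $r/2$ from $\Phi(H)$. Consequently, for each ball of radius $r/4$ in $F$, either $\hat u$ vanishes on the ball or the ball is contained in $T$. In the second case Lemma 2.1(a), (b) shows that $\hat u$ belongs to $\mathscr A$ on it, with constants independent of the ball. By Lemma 2.1(c), $\hat u\in\mathscr A(F,Y)$. The other assertions are clear from the formula. ∎

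If $g$ approximates $\hat u$ on $B(0,2)$, then $g\circ\Phi$ approximates $u$ on all of $H$ and has the same class as $g$. It is therefore enough to find an obstruction on the whole space.

## 3. Oscillations and Finite Differences

For $g:H\to Y$, an integer $m\geq1$ and $\delta>0$, put

$$\Delta_m(g,\delta)=\sup_{y\in H,\ i\geq1}\Big|\sum_{l=0}^m(-1)^l\binom ml g(y+l\delta e_i)\Big|.$$

Writing a finite difference as an iterated integral of a derivative, we get

$$\Delta_{l+1}(g,\delta)\leq c\,\delta^l\eta(\delta)\qquad\text{for }g\in C^{l,\eta}(H,Y),\tag{6}$$

$$\Delta_m(g,\delta)\leq c\,(A\delta)^m\,m!\,L_m\qquad\text{for }g\in C^L(H,Y),\tag{7}$$

where $c$ and $A$ are the constants of $g$. The next lemma selects wavelengths $\delta_n$ and amplitudes $a_n$ which are just admissible for a given class.

**3.1. Lemma.** *Let $\mathscr A$ be $\tau$-intermediate, where $\tau\in\{1,2\}$. There exist sequences $(\delta_n)_{n\geq1}$ and $(a_n)_{n\geq1}$ in $]0,1]$ with the following properties.*

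(a) *The sequence $(a_n\delta_n^{-\tau})$ is bounded.*

(b) *Let $u_n:H\to Y$ be $C^\infty$ mappings whose derivatives of orders $0,\dots,\tau-1$ are bounded independently of $n$, and such that*

$$\|D^ju_n\|\leq a_n(\pi/\delta_n)^j\qquad\text{for }j\geq\tau.$$

*Then the $u_n$ belong to $\mathscr A(H,Y)$ with the same constants.*

(c) *If $\mathscr A\not\preceq\mathscr B$ and $\mathscr G$ is a nonempty family of members of $\mathscr B(H,Y)$ with the same constants, then*

$$\inf_{n,m}\ \sup_{g\in\mathscr G}\ a_n^{-1}\Delta_m(g,\delta_n)=0.$$

*Proof.* Suppose first that $\mathscr A=C^{k,\omega}$. We take

$$\delta_n=2^{-n},\qquad a_n=\delta_n^k\,\omega(\delta_n).$$

Then $a_n\leq\delta_n^\tau$, which is (a). If $\mathscr A=C^{\tau-1,1}$, (b) follows from $\|D^\tau u_n\|\leq\pi^\tau$. If $k\geq\tau$, we have $\|D^ju_n\|\leq\pi^j$ for $\tau\leq j\leq k$. The bounds on $D^ku_n$ and $D^{k+1}u_n$, together with (1), give

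$$\|D^ku_n(y)-D^ku_n(z)\|\leq\pi^{k+1}\omega(\delta_n)\min\Big(1,\frac{|y-z|}{\delta_n}\Big)\leq\pi^{k+1}\omega(|y-z|).$$

This proves (b).

In (c), a Carleman class $\mathscr B$ may be replaced by the larger class $C^{k+1,1}$, since $\mathscr A\not\preceq C^{k+1,1}$. So let $\mathscr B=C^{l,\eta}$. For $\delta_n\leq t\leq2\delta_n$ we have

$$\frac{t^k\omega(t)}{t^l\eta(t)}\leq\frac{2^{k+1}a_n}{\delta_n^l\,\eta(\delta_n)}.$$

The left side is unbounded on $]0,1]$, so the right side is unbounded in $n$. Now (6) gives (c), with $m=l+1$.

Suppose next that $\mathscr A=C^M$, and put $W_j=j!M_j$. We take

$$\delta_n=W_n/W_{n+1},\qquad a_n=W_n\delta_n^n.$$

Since the quotients $W_{j+1}/W_j$ increase with $j$, we have

$$a_n\leq W_j\,\delta_n^j\qquad\text{for every }j\geq0.$$

This gives $a_n\leq1$, as well as (a) and (b). In (c) the class $\mathscr B$ is necessarily some $C^L$ with $(M_n/L_n)^{1/n}$ unbounded. By (7),

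$$a_n^{-1}\Delta_n(g,\delta_n)\leq cA^nL_n/M_n\qquad\text{for }g\in\mathscr G,$$

and the right side tends to $0$ along a subsequence. ∎

We now add up oscillations in many directions. At order two this is in the spirit of the examples in [11, 19]. The comparison of two product measures, one factor at a time, is Lindeberg's method [10].

**3.2. Lemma.** *Let $\mathscr A$ be intermediate and let $(\delta_n)$, $(a_n)$ be given by Lemma 3.1 with $\tau=2$. There exist a $C^\infty$ function $u\in\mathscr A(H)$ with $|u|\leq1$ and finitely supported probability measures $\mu^\pm_{n,m}$ on $H$, for $n,m\geq1$, such that $u=\pm1$ on the support of $\mu^\pm_{n,m}$ and*

$$\Big|\int g\,d\mu^+_{n,m}-\int g\,d\mu^-_{n,m}\Big|\leq2a_n^{-1}\Delta_m(g,\delta_n)\tag{8}$$

*for every $g:H\to\mathbb R$.*

*Proof.* Let $N_n$ be the least integer not smaller than $a_n^{-1}$, so that $N_n\leq2a_n^{-1}$. Set

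$$u_n(y)=\frac1{N_n}\sum_{i=1}^{N_n}\cos(\pi y_i/\delta_n).$$

Then $|u_n|\leq1$ and $\|Du_n\|\leq\pi\delta_n^{-1}N_n^{-1/2}$, which is bounded by Lemma 3.1(a). For $j\geq2$ and $h^1,\dots,h^j\in H$ we have $\sum_i|h_i^1\cdots h_i^j|\leq|h^1|\cdots|h^j|$, whence $\|D^ju_n\|\leq a_n(\pi/\delta_n)^j$. By Lemma 3.1(b) the $u_n$ belong to $\mathscr A(H)$ with the same constants.

Let $\beta(t)=\sigma(t)\sigma(-t)$, so that $\beta(0)=1$ and $\beta(t)=0$ for $|t|\geq1$. Define

$$u(y)=\sum_{n\geq1}\beta(y_0-4n)\,u_n(y).\tag{9}$$

On each open ball of radius $1$, at most one term is not identically zero. Hence $u$ is $C^\infty$, $|u|\leq1$, and $u\in\mathscr A(H)$ by Lemma 2.1.

Fix $n$ and $m$. Let $\nu^+$ (resp. $\nu^-$) be the probability measure which gives the mass $2^{1-m}\binom ml$ to each even (resp. odd) integer $l$ in $[0,m]$. Let $\mu^\pm_{n,m}$ be the law of

$$4n\,e_0+\delta_n\sum_{i=1}^{N_n}l_ie_i,\tag{10}$$

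where the $l_i$ are independent with law $\nu^\pm$. At such a point $u$ is the mean of the numbers $(-1)^{l_i}$, which is $\pm1$.

Finally we pass from $\mu^+_{n,m}$ to $\mu^-_{n,m}$ by changing the laws of the $l_i$ one after the other. The signed measure $\nu^+-\nu^-$ has the mass $2^{1-m}(-1)^l\binom ml$ at $l$. Fixing the other variables, we see that each change alters the integral of $g$ by at most $2^{1-m}\Delta_m(g,\delta_n)$. There are $N_n$ changes, and (8) follows. ∎

*Proof of Theorem 1.3.* Translations and dilations preserve all classes, so we may suppose that $X$ contains $B(0,2)$. We identify $F$ with a closed subspace of $E$ and denote by $P$ the orthogonal projection onto it. With $u$ as in Lemma 3.2 and $\hat u$ as in Proposition 2.2, set

$$f=\hat u\circ P.$$

This is a $C^\infty$ member of $\mathscr A(E)$ with $|f|\leq1$ and $f\circ\Phi=u$. Thus $\Phi$ maps the support of $\mu^\pm_{n,m}$ into $S^\pm$.

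Let $\mathscr A\not\preceq\mathscr B$ and $g\in\mathscr B(X)$. By Lemma 2.1(a), $g\circ\Phi\in\mathscr B(H)$. For all $n$ and $m$,

$$\inf_{S^+}g-\sup_{S^-}g\leq\int g\circ\Phi\,d\mu^+_{n,m}-\int g\circ\Phi\,d\mu^-_{n,m}\leq2a_n^{-1}\Delta_m(g\circ\Phi,\delta_n).$$

The infimum of the right side is $0$ by Lemma 3.1(c). As the left side is at least $2-2\sup_X|f-g|$, the last assertion follows too. ∎

## 4. Convexity, Vector Values and Other Spaces

Convexity assumptions are what makes a single infimal convolution differentiable in [1, Section 3]. They are of no help here. The function $f$ above has a bounded second derivative, so that $|\cdot|^2+\varepsilon f$ is convex for small $\varepsilon>0$. On a bounded $X$ it belongs to $\mathscr A$ and stays at distance at least $\varepsilon$ from each class $\mathscr B(X)$ with $\mathscr A\not\preceq\mathscr B$. One can even take a norm, which extends the example of [17] to all orders.

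**4.1. Corollary.** *Let $E$ be an infinite dimensional Hilbert space and let $\mathscr A$ be intermediate. There exist $\varepsilon>0$ and an equivalent norm $N$ on $E$ with the following properties. The norm $N$ belongs to $\mathscr A$, with the same constants, on all the balls $B(x,\frac12)$ with $|x|=1$. Whenever $\mathscr A\not\preceq\mathscr B$ and $g\in\mathscr B(B(0,2))$, one has $\sup_{|x|=1}|N(x)-g(x)|\geq\varepsilon$.*

*Proof.* Let $f=\hat u\circ P$ and $v(x)=f(x)+f(-x)$. By (3), the sets $\Phi(H)$ and $-\Phi(H)$ are at distance at least $\sqrt2$, so that $v\circ\Phi=u$. For $0<\varepsilon<\frac14$ set $N(0)=0$ and

$$N(x)=|x|\,\big(1+\varepsilon v(x/|x|)\big)\qquad\text{for }x\neq0.$$

Then $N^2=|\cdot|^2+\varepsilon w_\varepsilon$, where $w_\varepsilon$ is homogeneous of degree two and has a second derivative on $E\setminus\{0\}$ which is bounded independently of $\varepsilon$. For small $\varepsilon$ the function $N^2$ is thus convex on each line missing $0$, and by continuity it is convex on $E$. Being also even and positively homogeneous, $N$ is a norm, clearly equivalent to $|\cdot|$.

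The mappings $x\mapsto|x|$ and $x\mapsto x/|x|$ are bounded and uniformly analytic for $\frac12<|x|<\frac32$, so Lemma 2.1 gives the regularity of $N$. Finally $N\circ\Phi=1+\varepsilon u$, and the last assertion follows from (8) and Lemma 3.1(c) as before. ∎

For mappings with values in a Hilbert space, infimal convolution is not available, and the threshold drops by exactly one order. The obstruction for lipschitzian mappings is known [15].

**4.2. Theorem.** *Let $X$ be as in Theorem 1.2, let $Y$ be an infinite dimensional Hilbert space and let $\mathscr A$, $\mathscr B$ be classes. Every member of $\mathscr A(X,Y)$ is a uniform limit of members of $\mathscr B(X,Y)$ if and only if $\mathscr A(X,Y)\subset\mathscr B(X,Y)$, or $C^{0,1}(X,Y)\subset\mathscr B(X,Y)$, or $\mathscr A$ is quasianalytic.*

*Proof.* In view of Proposition 1.4, sufficiency reduces to approximating a mapping $f\in C^{0,\omega}(X,Y)$, with constant $c$, by lipschitzian ones. On a maximal $r$-separated subset of $X$, $f$ has Lipschitz rate at most $c\,\omega(r)/r$. By the Kirszbraun–Valentine theorem [16], this restriction extends to a mapping $g:X\to Y$ with the same rate. Then $|f-g|\leq2c\,\omega(r)$, which tends to $0$ with $r$.

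Suppose the three conditions fail. If $\mathscr A=C^{0,\omega}$ we replace it by its subclass $C^{0,1}$. We may thus assume that $\mathscr A$ is $1$-intermediate and $\mathscr A\not\preceq\mathscr B$. Apply Lemma 3.1 with $\tau=1$. Let $N_n$ be the least integer not smaller than $a_n^{-2}$, let $(b_i)$ be an orthonormal sequence in $Y$, and set

$$u_n(y)=N_n^{-1/2}\sum_{i=1}^{N_n}\cos(\pi y_i/\delta_n)\,b_i.$$

Then $|u_n|\leq1$ and $\|D^ju_n\|\leq a_n(\pi/\delta_n)^j$ for $j\geq1$. Hence (9) defines a mapping $u\in\mathscr A(H,Y)$.

Let $\mu_{n,m}$ be the law of (10) when the $l_i$ are independent and take each value $l\in\{0,\dots,m\}$ with probability $2^{-m}\binom ml$. On its support $|u|=1$. For any $G:H\to Y$, integrating the $i$th term first with respect to $l_i$, we get

$$\int(G\mid u)\,d\mu_{n,m}=N_n^{-1/2}\sum_{i=1}^{N_n}\int(-1)^{l_i}(G\mid b_i)\,d\mu_{n,m}\leq N_n^{1/2}\,2^{-m}\Delta_m(G,\delta_n).$$

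Since $N_n\leq2a_n^{-2}$, it follows that

$$\sup_H|u-G|\geq\int(u-G\mid u)\,d\mu_{n,m}\geq1-a_n^{-1}\Delta_m(G,\delta_n).$$

Normalize $X$ and put $f=\hat u\circ P$ as in the proof of Theorem 1.3. For $g\in\mathscr B(X,Y)$ we take $G=g\circ\Phi$, and Lemma 3.1(c) gives $\sup_X|f-g|\geq1$. ∎

On a euclidean ball mollifiers do improve smoothness. The next result shows that, starting from an intermediate class, no process can do so with bounds independent of the dimension. Let $(F_d)$ be an increasing sequence of subspaces of $F$ with $\dim F_d=d$ and dense union, and let $B_d=F_d\cap B(0,2)$.

**4.3. Proposition.** *Let $\mathscr A$ be intermediate, let $u$ be given by Lemma 3.2, and let $\mathscr A\not\preceq\mathscr B$. If the functions $g_d\in\mathscr B(B_d)$ have the same constants, then*

$$\liminf_{d\to\infty}\ \sup_{B_d}|\hat u-g_d|\geq1.$$

*Proof.* Denote the left side by $\varepsilon$ and the orthogonal projection onto $F_d$ by $P_d$. By Lemma 2.1(a), the functions $G_d=g_d\circ P_d\circ\Phi$ belong to $\mathscr B(H)$ with the same constants. Moreover $\hat u\circ P_d\circ\Phi\to u$ pointwise. As the measures $\mu^\pm_{n,m}$ have finite supports, (8) yields

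$$2-2\varepsilon\leq2\sup_d\,a_n^{-1}\Delta_m(G_d,\delta_n)$$

for all $n$ and $m$. Lemma 3.1(c) gives $\varepsilon\geq1$. ∎

These finite dimensional examples can be placed side by side in any infinite dimensional superreflexive space.

**4.4. Theorem.** *Let $X$ be a nonempty bounded open convex subset of an infinite dimensional superreflexive Banach space $E$ and let $\mathscr A$ be intermediate. There exists $f\in\mathscr A(X)$ such that $\sup_X|f-g|\geq1$ whenever $\mathscr A\not\preceq\mathscr B$ and $g\in\mathscr B(X)$.*

*Proof.* We use two known facts. First, $E$ has nontrivial type, so it contains uniformly complemented euclidean subspaces of all dimensions [5, 12]. That is, there are linear operators $J_d:F_d\to E$ and $Q_d:E\to F_d$ with

$$Q_dJ_d=I,\qquad\|J_d\|\leq1,\qquad\sup_d\|Q_d\|<\infty.$$

Second, the superreflexive space $E^*$ contains a normalized basic sequence $(z_d)$, and any such sequence satisfies $\|\sum t_dz_d\|\leq c(\sum|t_d|^s)^{1/s}$ for some $s>1$ and some $c$ [7]. If $s'$ is the conjugate exponent, this gives

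$$\sum_d|\langle z_d,x\rangle|^{s'}\leq(c|x|)^{s'}\qquad\text{for }x\in E.\tag{11}$$

Extending the coefficient functionals of $(z_d)$ and using reflexivity, we find a bounded sequence $(x_d)$ in $E$ with $\langle z_d,x_d\rangle=5$ and $\langle z_i,x_d\rangle=0$ for $i\neq d$. After a translation and a dilation of $X$ we may suppose that $X$ contains all the balls $B(x_d,2)$. Set

$$f(x)=\sum_d\big(1-\sigma(\langle z_d,x\rangle-2)\big)\,\hat u\big(Q_d(x-x_d)\big).$$

The terms belong to $\mathscr A(E)$ with the same constants. If the $d$th term is not identically zero on $B(x,1)$, then $\langle z_d,x\rangle>1$. By (11), the number of such indices is bounded independently of $x\in X$. Lemma 2.1(c) shows that $f\in\mathscr A(X)$.

For $w\in B_d$ we have $\langle z_d,x_d+J_dw\rangle>3$, and $\langle z_i,x_d+J_dw\rangle<2$ when $i\neq d$. Hence

$$f(x_d+J_dw)=\hat u(w).$$

Given $g\in\mathscr B(X)$, the functions $g_d(w)=g(x_d+J_dw)$ belong to $\mathscr B(B_d)$ with the same constants. Proposition 4.3 completes the proof. ∎

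**4.5. Remark.** By the argument of Section 1, the "only if" part of Theorem 1.2 therefore holds in every infinite dimensional superreflexive space. Conditions (a) and (c) are sufficient in any Banach space. Condition (b) is sufficient whenever bounded lipschitzian functions can be approximated, uniformly on bounded sets, by functions whose derivative is lipschitzian on bounded sets. The infimal convolution formulas of Cepedello Boiso [3] provide this in $L_p$ for $2\leq p<\infty$, so that Theorem 1.2 holds as stated in these spaces when they are infinite dimensional.

We have not determined what happens below order two in $L_p$ for $1<p<2$, nor the rate at which the constants of the approximants in Proposition 4.3 must grow with the dimension.
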